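\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Artificial Delay Based Adaptive-Robust Control of Smooth Uncertain EL Systems: Semi-Global Asymptotic Tracking from Randomly Timed Position Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking control of a fully actuated Euler--Lagrange (EL) system is studied when the dynamics are unknown and only position samples, at least a fixed time $h$ apart, are available. The dynamics are assumed to be $C^2$ and to satisfy the usual inertia condition of time-delayed control with a known margin. The reference and its first two derivatives are known and bounded. The proposed controller draws the sampling gaps at random from $[h,2h]$, delays each command by $5h$, and learns a continuous-time feedforward from the time-delayed estimation error. For every bounded set of initial states and every sufficiently small fixed $h$, the position and velocity errors converge to zero almost surely, also between samples, provided that the samples are exact and the disturbance is constant. Neither a parametrization nor excitation is required. Under a bounded disturbance and sufficiently small noise, a version with an adaptive threshold has an ultimate error of order $\bar\nu+h^2\omega$, except with a probability exponentially small in $1/h$. Here the noise level $\bar\nu$ and the oscillation $\omega$ of the disturbance over time $6h$ are unknown to the controller. This order is optimal in the worst case. It is also proved that periodic sampling cannot guarantee asymptotic tracking on this class, and that the result cannot be made global.
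\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\dist(\eta,\mathcal B)$}]
\item[$\|\cdot\|$] Euclidean norm, or the induced matrix norm.
\item[$\|\cdot\|_F$] Frobenius norm.
\item[$(a)_+$] $\max\{a,0\}$.
\item[$\dist(\eta,\mathcal B)$] Euclidean distance from $\eta$ to the set $\mathcal B$.
\item[$\dot f,\ f'$] Derivatives in the time $t$ and in the scaled time $s=t/h$.
\end{IEEEdescription}

\section{Introduction}

\subsection{Background and Motivation}
\IEEEPARstart{T}{ime}-delayed control (TDC) \cite{Hsia,Youcef} replaces a model of the plant by the input and the acceleration recorded a moment earlier. The price is the time-delayed estimation (TDE) error, caused by the change of the dynamics during the delay. Roy, Kar, Lee, Tsagarakis and Caldwell \cite{Roy} counter this error by an adaptive switching term and compute the derivatives from past positions. Their design is called Time-Delayed Adaptive Robust Control (TARC). Its main theorem asserts that the closed loop is uniformly ultimately bounded (UUB) under a matrix inequality, and the proof starts from a constant bound on the TDE error. Later work uses a state-dependent bound instead \cite{RoyBaldi} and adds constraints \cite{Gupta}, with derivative feedback.

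Stronger guarantees are now available from position alone. Paul and Jagtap \cite{Paul} keep the error inside a prescribed funnel by an artificial delay. Gkesoulis \emph{et al.} \cite{Gkesoulis} do so with a differentiator, and Lanza \cite{Lanza} with sampled outputs. These results confine the error to a band of positive width. Semi-global convergence to zero is obtained in \cite{Xian}, and Patil \cite{Patil} obtains exponential convergence with a continuous input when the inertia is known. Both use a signum term driven by a continuously measured position. Nonparametric adaptive control \cite{Boffi} also achieves convergence, from continuous state measurements and for uncertainties in a known kernel space. Nonparametric results for discrete-time models, such as \cite{XieGuo}, do not concern the motion between samples.

In TDC the delay is a sampling interval, which the hardware bounds from below. It is therefore natural to ask whether unknown dynamics must leave a residual error once this interval is fixed. Switching infinitely fast is then impossible, a finite approximator leaves an approximation error, and an error that vanishes at the samples can persist between them.

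\subsection{Contributions}
This paper shows that no residual error is necessary. The proposed Sampled TARC (STARC) applies to $C^2$ dynamics that satisfy the inertia condition of TDC with a known margin. For bounded initial states and a small fixed minimum sampling gap $h$, the following results are proved.
\begin{enumerate}
\item With exact samples and a constant disturbance, UUB is improved to almost sure asymptotic tracking in continuous time. The error lies in $\mathcal L_p$, where $p>\max\{n,2\}$ is a design parameter and $n$ is the number of coordinates (Theorem~\ref{th:main}(i)). The reference need not be periodic or exciting.
\item With a bounded disturbance and small noise, an adaptive threshold gives, with high probability, an ultimate bound proportional to the noise level plus $h^2$ times the local oscillation of the disturbance (Theorem~\ref{th:main}(ii)). The unknown dynamics contribute no additive term.
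\item No controller with gaps at least $h$ has a better worst-case order. On this class, no schedule fixed in advance guarantees asymptotic tracking, and no such controller is global (Theorem~\ref{th:limits}).
\end{enumerate}
To the author's knowledge, the first item is the first asymptotic tracking result for nonparametric EL systems and general references from position samples of bounded rate.

Several ingredients are known. The incremental form of TDC is a PID law \cite{Chang}. Evaluating the feedforward on the reference goes back to \cite{Sadegh}, and random sampling as a remedy for aliasing to \cite{Shapiro}. Dead zones, updates towards inequality constraints and adapted disturbance bounds appear in \cite{Peterson,Bondarko,Feng}. Multiresolution learning is used in \cite{Cannon,Gaillard}, and finite cumulative $p$th-power prediction error for nonparametric classes is studied in \cite{Geneson,Doron}. The new step joins two observations. The part of the TDE error that disturbs learning is bounded by the position error alone, with a small gain (Lemma~\ref{lem:tde}). An artificial delay then allows random samples to bound that position error at all times (Lemma~\ref{lem:random}).

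\subsection{Organization}
Section~\ref{sec:design} analyses a sampled TDC loop, adds the adaptive law, and compares the design with earlier ones. Section~\ref{sec:stability} contains the main theorem, the matching limitations and the choice of parameters. Section~\ref{sec:conclusion} concludes.

\section{Controller Design}\label{sec:design}

\subsection{Sampled Time-Delayed Control and Its Stability}
Consider the EL system
\begin{equation}\label{sys}
M(q)\ddot q+N(q,\dot q)=\tau+d(t),\qquad q\in\mathbb R^n,\quad t\ge-h,
\end{equation}
where $d$ is a deterministic measurable disturbance and $\|(q,\dot q)(-h)\|\le\bar q_0$.

\begin{assumption}\label{as:ref}
The known reference $q_d$ is $C^1$, its derivative is locally absolutely continuous, and $\|q_d\|,\|\dot q_d\|,\|\ddot q_d\|\le\bar q_d$ for a known $\bar q_d$.
\end{assumption}

\begin{assumption}\label{as:plant}
The unknown functions $M$ and $N$ are $C^2$, and $M(q)$ is invertible. A constant matrix $\hat M$ and a number $\rho\in[0,1)$ are known such that
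\begin{equation}\label{mass}
\|M^{-1}(q)\hat M-I\|\le\rho\quad\text{for all }q.
\end{equation}
\end{assumption}

Condition \eqref{mass} is the inertia condition used in \cite{Hsia,Roy}, with its margin made explicit.

The controller receives $y_k=q(t_k)+\nu_k$, where $t_{-1}=-h$ and $t_0=0$. Let $\mathcal F_k$ be the $\sigma$-field generated by $(t_i,\nu_i)$, $i\le k$. For $k\ge0$, the gap $t_{k+1}-t_k$ is uniform on $[h,2h]$ and independent of $\mathcal F_k$. The noise may depend on the past, so quantization is covered. A design parameter $R\ge1$ limits the size of the feedforward. The standing conditions are
\begin{equation}\label{small}
hR\le h_0,\qquad \|d(t)\|\le R,\qquad \|\nu_k\|\le h^2R,
\end{equation}
where $h_0\le1$ is a constant provided by the theorems.

To avoid peaking, the reference is modified on $[0,1]$:
\[
q_r(t)=q_d(t)+(1-t^2)_+^3(\alpha_0+\alpha_1t),\qquad
\alpha_0=y_0-q_d(0),\quad \alpha_1=\frac{y_0-y_{-1}}h-\dot q_d(0).
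\]
The error $e=q-q_r$ equals $q-q_d$ for $t\ge1$. From now on, signals are also regarded as functions of $s=t/h$. Put
\[
x(s)=\frac{e(hs)}{h^2},\qquad s_k=\frac{t_k}h,\qquad
\Delta_k=s_k-s_{k-1}\in[1,2],\qquad \bar\Delta_k=\frac{\Delta_k+\Delta_{k-1}}2 .
\]
Thus $\dot e=hx'$ and $\ddot e=x''$. The controller computes
\begin{equation}\label{diff}
x_k=\frac{y_k-q_r(t_k)}{h^2},\quad
v_k=\frac{x_k-x_{k-1}}{\Delta_k},\quad
a_k=\frac{v_k-v_{k-1}}{\bar\Delta_k},\quad
j_k=a_k-a_{k-1},
\end{equation}
for $k\ge0,1,2,3$, respectively. Fix a gain
\begin{equation}\label{kappa}
0<\kappa\le(1-\rho)/400 .
\end{equation}
The TDC law corrects the previous command by the measured errors:
\begin{equation}\label{tdc}
u_k=u_{k-1}-\kappa z_k,\qquad z_k=a_k+\kappa^2v_k+\kappa^5x_k,\qquad k\ge3 .
\end{equation}
At $t_k$ the controller also selects a feedforward function $w_k(\cdot)$. For $k\le2$, set $u_k=0$ and $w_k=0$. Both are applied after an artificial delay of $5h$:
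\begin{equation}\label{input}
\tau=\hat M(u+w),\qquad u(s)=u_k,\quad w(s)=w_k(s)\quad\text{for }s\in[s_k+5,s_{k+1}+5),
\end{equation}
with $u=w=0$ for $s<5$.

Let $g_k$ be the piecewise linear hat function with support $[s_{k-2},s_k]$ and peak value $1/\bar\Delta_k$ at $s_{k-1}$. It has integral one. For $k\ge3$, define
\[
W_k=[s_{k-3},s_k],\qquad L_kf=\int(g_k-g_{k-1})f\,ds .
\]
Then $\|L_kf\|\le\sup_{s,\tilde s\in W_k}\|f(s)-f(\tilde s)\|\le2\sup\|f\|$. Integration by parts shows that $a_k=\int g_kx''\,ds$ for exact samples. In general,
\begin{equation}\label{peano}
\Big\|a_k-\int g_kx''ds\Big\|\le\frac4{h^2}\max_{k-2\le i\le k}\|\nu_i\|,\qquad
\|j_k-L_kx''\|\le\frac8{h^2}\max_{k-3\le i\le k}\|\nu_i\| .
\end{equation}

Throughout, $C,c,C_i,h_0,R_0$ and the constants in $O(\cdot)$ are positive and deterministic, and $C$ may change from line to line. They depend only on $n,\kappa,\rho,\hat M,\bar q_0,\bar q_d$, the exponent $p$ introduced below, and $C^2$ bounds for $M,N$ on a compact set determined by $\bar q_0,\bar q_d$. In particular, they do not depend on $h$, $R$, the disturbance, the noise or the threshold introduced below.

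The error is measured by
\[
J_k=\max\{\|P_k\|,\|Q_k\|,\|z_k\|\},\qquad P_k=\frac{\kappa^5x_k}4,\quad Q_k=\frac{\kappa^2v_k+\kappa^5x_k}2,
\]
which is a norm of $(x_k,v_k,a_k)$.

\begin{lemma}\label{lem:iss}
Under \eqref{kappa}, there is $\lambda\in(0,1)$, depending only on $\kappa$, with the following property. If $\gamma_k\ge0$ and
\begin{equation}\label{sector}
\|j_k-L_ku\|\le\rho\|L_ku\|+\gamma_k,\qquad 10\le k\le K,
\end{equation}
then, for $3\le k\le K$,
\begin{equation}\label{iss}
J_k\le C\lambda^k\max_{3\le i\le\min\{k,15\}}J_i+C\sum_{i=10}^k\lambda^{k-i}\gamma_i .
\end{equation}
\end{lemma}

\begin{proof}
The function $B_k(s)=\int_s^\infty(g_k-g_{k-1})$ is at most one and vanishes outside the interior of $W_k$. It is at least $(s-s_{k-3})^2/8$ on the first gap of $W_k$, at least $(s_k-s)^2/8$ on the last gap, and concave on the middle gap. Hence $B_k\ge0$, and $B_k\ge1/32$ on $[s_{k-3}+\frac12,s_k-\frac12]$. This interval has length at least two, so for $k\ge10$ it contains a point $s_i+5$. Moreover, $s_i+5$ can be interior to $W_k$ only if $k-7\le i\le k-3$. Since $u$ jumps by $-\kappa z_i$ at $s_i+5$,
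\begin{equation}\label{Lu}
L_ku=-\kappa\sum_{i=k-7}^{k-3}B_k(s_i+5)z_i,\qquad
\beta_k:=\sum_{i=k-7}^{k-3}B_k(s_i+5)\in\Big[\frac1{32},5\Big].
\end{equation}
From \eqref{diff} and \eqref{tdc},
\begin{align}
P_k-P_{k-1}&=\kappa^3\Delta_k(Q_k/2-P_k),\label{P}\\
Q_k-Q_{k-1}&=\kappa^2\bar\Delta_k(z_k/2-Q_k)+\kappa^3\Delta_k(Q_k-2P_k),\label{Q}\\
z_k-z_{k-1}&=j_k+2(Q_k-Q_{k-1}).\label{z}
\end{align}
In particular, $\|Q_k-Q_{k-1}\|\le4\kappa^2J_k$. For $16\le k\le K$, put $J_k^-=\max_{k-13\le i<k}J_i$ and $\Gamma_k=\sum_{i=k-6}^k\gamma_i$. There are three cases.

\textbf{Case (i):} $J_k=\|P_k\|$. Then \eqref{P} gives $(1+\kappa^3/2)J_k\le J_k^-$.

\textbf{Case (ii):} $J_k=\|Q_k\|$. Then \eqref{Q} gives $(1+\kappa^2/2-6\kappa^3)J_k\le J_k^-$.

\textbf{Case (iii):} $J_k=\|z_k\|$. For $k-6\le i<k$, relations \eqref{sector}, \eqref{Lu} and \eqref{z} give
\[
\|z_i-z_{i-1}\|\le(10\kappa+8\kappa^2)J_k^-+\gamma_i\le11\kappa J_k^-+\gamma_i .
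\]
Therefore $\|L_ku+\kappa\beta_kz_{k-1}\|\le\kappa\beta_k(66\kappa J_k^-+\Gamma_k)$. Using \eqref{sector} and \eqref{z} at index $k$, and then \eqref{kappa},
\[
(1-8\kappa^2)J_k\le\|z_{k-1}+j_k\|
\le\big[1-\kappa\beta_k(1-\rho-132\kappa)\big]J_k^-+2\Gamma_k
\le\Big(1-\frac{67}8\kappa^2\Big)J_k^-+2\Gamma_k .
\]

In all cases $J_k\le\lambda^{13}J_k^-+3\Gamma_k$ for a fixed $\lambda\in(0,1)$. Induction gives
$J_k\le\lambda^{k-15}\max_{3\le i\le15}J_i+3\sum_{i=16}^k\lambda^{k-i}\Gamma_i$,
which implies \eqref{iss}. For $k\le15$, \eqref{iss} is immediate.
\end{proof}

The first theorem establishes boundedness without any hypothesis on the TDE error.

\begin{theorem}\label{th:tdc}
Let Assumptions \ref{as:ref} and \ref{as:plant} and condition \eqref{kappa} hold. There is $h_0>0$ such that, if \eqref{small} holds and $\|w\|\le2R$, then for every sequence of gaps in $[h,2h]$ the solution of \eqref{sys}, \eqref{tdc}, \eqref{input} exists for all time and
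\begin{equation}\label{apriori}
\|x\|,\ \|x'\|,\ \|x''\|,\ \|\tau\|,\ J_k\le CR .
\end{equation}
In particular, $\|e(t)\|\le Ch^2R$ for all $t\ge0$.
\end{theorem}

\begin{proof}
On $[-h,0]$, one has $\ddot q=O(R)$ while the state is within distance one of its initial value. For small $h_0$ the state therefore stays there. It follows that $\|\alpha_0\|,\|\alpha_1\|\le\bar q_0+\bar q_d+3$, that $q_r,\dot q_r,\ddot q_r=O(1)$, and that $x(0),x'(0)=O(R)$.

Let $[0,s^*)$ be the maximal interval on which the solution exists with $\|e\|,\|\dot e\|<1$. On this interval,
\begin{equation}\label{xdd}
x''=Gu+O(R),\qquad G=M^{-1}(q)\hat M,\qquad \|G-I\|\le\rho,\qquad G'=O(h).
\end{equation}
Consider only indices with $s_k<s^*$. Put $U_k=\sup_{[0,s_k]}\|u\|$ and $\bar J_k=\max_{3\le i\le k}J_i$. The values of $u$ on $[0,s_k]$ involve only $z_i$ with $i\le k-3$. A finite induction with \eqref{xdd} thus gives $U_k,\bar J_k=O(R)$ for $k\le15$. For every $k\ge3$, \eqref{peano} and \eqref{xdd} give
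\begin{equation}\label{aj}
a_k=G(s_k)\int g_ku\,ds+O(R+hU_k),\qquad j_k=G(s_k)L_ku+O(R+hU_k).
\end{equation}
By the second relation and Lemma~\ref{lem:iss}, $\bar J_k\le C(R+hU_k)$.

Since $\|G^{-1}\|\le1/(1-\rho)$, the first relation in \eqref{aj} bounds $\int g_iu\,ds$ by $C(R+hU_k)$ for $3\le i\le k$. On the support of $g_i$, the signal $u$ has at most five jumps, each of size at most $\kappa\bar J_k$. These supports cover $[s_1,s_k]$, and $u=0$ on $[0,s_1]$. Hence $U_k\le C(R+hU_k)$. As $h\le h_0$, a small $h_0$ gives $U_k,\bar J_k\le CR$.

The jumps of $u$ before the next sample are then also $O(R)$, so $u$ and $x''$ are $O(R)$ on all of $[0,s^*)$. Since $x(s_k)=x_k+O(R)$ and $x'(s_k)=v_k+O(R)$, the same holds for $x$ and $x'$. Thus $\|e\|,\|\dot e\|\le ChR\le1/2$ for small $h_0$, which forces $s^*=\infty$.
\end{proof}

\subsection{Sampled Time-Delayed Adaptive Robust Control (STARC)}
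It remains to choose $w_k$. Fix $p>\max\{n,2\}$ and set
\[
A=\big\lceil1+\bar q_d+10(\|\alpha_0\|+\|\alpha_1\|)\big\rceil,\qquad
R_\ell=4^{-\ell}R,\qquad \mu=\frac{1-4^{2-p}}{12}.
\]
Then $(q_r,\dot q_r)$ stays in the cube $\mathcal Z=[-A,A]^{2n}$, and $\|(\ddot q_r,1)\|\le A$. For each level $\ell\ge0$ and each node $\xi\in2^{-\ell}\mathbb Z^{2n}\cap\mathcal Z$, define
\[
\psi_{\ell\xi}(\zeta)=\prod_{i=1}^{2n}\big(1-2^\ell|\zeta_i-\xi_i|\big)_+,\qquad
\phi_{\ell\xi}=\frac{\psi_{\ell\xi}(q_r,\dot q_r)}A\begin{bmatrix}\ddot q_r\\1\end{bmatrix}.
\]
Level $\ell$ has at most $(3A)^{2n}4^{n\ell}$ nodes. Its functions $\psi_{\ell\xi}$ form a partition of unity on $\mathcal Z$, so $\sum_\xi\|\phi_{\ell\xi}\|\le1$. The feedforward is
\begin{equation}\label{ff}
w_k(s)=\sum_{\ell,\xi}\theta^k_{\ell\xi}\phi_{\ell\xi}(s),\qquad
\theta^k_{\ell\xi}\in\mathbb R^{n\times(n+1)},\qquad \|\theta^k_{\ell\xi}\|_F\le R_\ell,
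\end{equation}
with $\theta^k_{\ell\xi}=0$ for $k\le2$. It needs no measurement between samples, and $\|w_k\|\le4R/3$.

By \eqref{mass}, a force increment $\hat M\eta$ can produce the acceleration increment $j_k$ only if $\eta$ belongs to
\[
\mathcal B_k=\{\eta:\|j_k-\eta\|\le\rho\|\eta\|\}.
\]
Completing the square shows that $\mathcal B_k$ is the ball with centre $j_k/(1-\rho^2)$ and radius $\rho\|j_k\|/(1-\rho^2)$. For $k\ge3$, the controller computes
\begin{equation}\label{res}
\eta_k=L_k(\hat M^{-1}\tau-w_{k-1}),\qquad
\sigma_k=\eta_k-\frac{j_k}{1-\rho^2},\qquad
D_k=\Big(\|\sigma_k\|-\frac{\rho\|j_k\|}{1-\rho^2}\Big)_+ .
\end{equation}
Thus $D_k=\dist(\eta_k,\mathcal B_k)$ is the part of the measured TDE error that no admissible inertia explains. Given a threshold $\delta_{k-1}\ge0$, put
\begin{equation}\label{eps}
\varepsilon_k=\begin{cases}D_k,&D_k>12\delta_{k-1},\\0,&\text{otherwise}.\end{cases}
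\end{equation}
Level $\ell$ is called \emph{active} if $0<\varepsilon_k\le16R_\ell$. The coefficients of the active levels are updated by
\begin{equation}\label{law}
\theta^k_{\ell\xi}=\Pi_\ell\Big[\theta^{k-1}_{\ell\xi}
+\frac{\mu\,\varepsilon_k^{p-1}}{(16R_\ell)^{p-2}}\,\frac{\sigma_k}{\|\sigma_k\|}(L_k\phi_{\ell\xi})^T\Big],
\end{equation}
where $\Pi_\ell$ is the projection onto the Frobenius ball of radius $R_\ell$. All other coefficients are kept. Each step therefore changes finitely many coefficients.

The threshold is either a constant $\delta_k\equiv\delta\ge0$, with zero allowed, or is adapted from $\delta_2=0$ by
\begin{equation}\label{thr}
\delta_k=\max\Bigg\{\delta_{k-1},\ \frac{\frac16\sum_{i=3}^k\varepsilon_i^p-\Lambda}{\sum_{i=3}^k\varepsilon_i^{p-1}}\Bigg\},\qquad
\Lambda=\frac{16^{p-2}(3A)^{2n}R^p}{\mu(1-4^{n-p})}.
\end{equation}
The threshold is left unchanged while the denominator vanishes. Note that $2R^p\le\Lambda\le CR^p$.

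\subsection{Comparison with Existing Designs}
TARC \cite{Roy} dominates the TDE error by a switching gain, and its guarantee is a residual set even in the absence of noise and disturbances. STARC removes the part of this error that is due to $M$ and $N$. The additional requirements are $C^2$ dynamics, a known margin $\rho$, and the freedom to time the samples.

The bound on the initial state loses no case covered by \cite[Theorem~2]{Roy}, because the matrix inequality $\mathbf\Theta>0$ of that theorem, as printed, has no solution. Indeed, in the notation of \cite{Roy}, testing it on the vectors $(v,-v,0)$ gives
$\mathbf Q-\mathbf P\breve{\mathbf B}-\breve{\mathbf B}^T\mathbf P>0$.
Since $\mathbf Q=-\mathbf A^T\mathbf P-\mathbf P\mathbf A$ and $\mathbf P>0$, the matrix
$\mathbf A+\breve{\mathbf B}=\left[\begin{smallmatrix}\mathbf 0&\mathbf I\\-\mathbf K_1&\mathbf 0\end{smallmatrix}\right]$
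would be Hurwitz, although its trace is zero. No result of \cite{Roy} is used below.

In contrast to \cite{Paul,Gkesoulis,Lanza}, the error under STARC tends to zero for exact samples and a constant disturbance. In contrast to \cite{Xian,Patil,Boffi}, this takes at most one measurement per time $h$. Those works retain other advantages: \cite{Paul} needs only a locally Lipschitz $N$ and is much simpler, and \cite{Patil} rejects smooth time-varying disturbances exactly.

\section{Stability and Parameter Selection of STARC}\label{sec:stability}

\subsection{Stability Analysis of STARC}
Three lemmas precede the main theorem. In this subsection the hypotheses of Theorem~\ref{th:tdc} are in force, so \eqref{apriori} holds. Put $H=\hat M^{-1}M$ and $F=\hat M^{-1}N$. The ideal feedforward and its residual are
\[
w^*=H(q_r)\ddot q_r+F(q_r,\dot q_r),\qquad
\eta_k^*=L_k(\hat M^{-1}\tau-w^*),\qquad r_k=\dist(\eta_k^*,\mathcal B_k).
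\]
The disturbance and the noise enter through
\begin{equation}\label{omega}
\omega_k=\sup_{t,\tilde t\in[t_{k-3},t_k]}\big\|\hat M^{-1}(d(t)-d(\tilde t))\big\|
+\frac8{(1-\rho)h^2}\max_{k-3\le i\le k}\|\nu_i\| .
\end{equation}

\begin{lemma}\label{lem:tde}
For $k\ge3$,
\[
r_k\le\omega_k+C_1hX_k,\qquad X_k:=\int_{W_k}\|x\|\,ds+\sum_{i=k-3}^k\|x(s_i)\| .
\]
\end{lemma}

\begin{proof}
Let $H_k=H(q_r(t_k))$, $\tilde H=H(q_r)-H_k$ and $E=\partial_{\dot q}F(q_r,\dot q_r)$. By \eqref{sys}, Taylor's formula and $\ddot q=O(R)$,
\begin{equation}\label{taylor}
\hat M^{-1}\tau-w^*=H_kx''-\hat M^{-1}d+\tilde Hx''+hEx'+O\big(h^2R\|x\|+h^2\|x'\|^2\big).
\end{equation}
Let $g$ be $g_k$ or $g_{k-1}$. Then $|g|,|g'|\le1$. On $W_k$, the functions $\tilde H,\tilde H',\tilde H''$ are $O(h)$.

The product $g\tilde H$ is continuous and vanishes at the ends of $W_k$. Its derivative has jumps of size $O(h)$ at the points $s_i$, and its second derivative is $O(h)$ between them. Two integrations by parts give $\int g\tilde Hx''\,ds=O(hX_k)$. One integration by parts and \eqref{apriori} give
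\[
\int gEx'\,ds=-\int(gE)'x\,ds=O(X_k),\qquad
\int g\|x'\|^2ds=-\int x^T(gx')'\,ds=O(RX_k).
\]
Since $hR\le1$, applying $L_k$ to \eqref{taylor} yields
\[
\eta_k^*=H_kL_kx''-L_k(\hat M^{-1}d)+O(hX_k).
\]
By \eqref{mass}, $\|H_k^{-1}-I\|\le\rho$. Hence $H_kj_k\in\mathcal B_k$ and $\|H_k\|\le1/(1-\rho)$. The claim now follows from \eqref{peano}.
\end{proof}

\begin{lemma}\label{lem:learn}
There is $R_0\ge1$ such that, for $R\ge R_0$, any thresholds and all $k,K\ge3$,
\begin{equation}\label{step}
\sup_s\|w_k(s)-w_{k-1}(s)\|\le\varepsilon_k/6,
\end{equation}
\begin{equation}\label{budget}
\frac13\sum_{k=3}^K\varepsilon_k^p\le\frac\Lambda2+\sum_{k=3}^K\varepsilon_k^{p-1}r_k .
\end{equation}
\end{lemma}

\begin{proof}
The projection is nonexpansive and $\|L_k\phi_{\ell\xi}\|\le2$. The left side of \eqref{step} is therefore at most
\[
2\mu\varepsilon_k\sum_{\ell\text{ active}}\Big(\frac{\varepsilon_k}{16R_\ell}\Big)^{p-2}
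\le\frac{2\mu\varepsilon_k}{1-4^{2-p}}=\frac{\varepsilon_k}6 .
\]

Next, let $\Theta(q,v)=A\,[H(q)\ \ F(q,v)]$. Let $\Theta_\ell=\sum_\xi\Theta(\xi)\psi_{\ell\xi}$ be its piecewise multilinear interpolant at level $\ell$, and put $\Theta_{-1}=0$. This interpolation reproduces affine functions, so Taylor's formula gives $\Theta-\Theta_\ell=O(4^{-\ell})$ on $\mathcal Z$. The grids are nested. Hence $\Theta_\ell-\Theta_{\ell-1}=\sum_\xi\theta^*_{\ell\xi}\psi_{\ell\xi}$, where the coefficients are the nodal values of this difference. They satisfy $\|\theta^*_{\ell\xi}\|_F\le4^{-\ell}R_0$ for a constant $R_0\ge1$. Consequently, for $R\ge R_0$,
\[
w^*=\sum_{\ell,\xi}\theta^*_{\ell\xi}\phi_{\ell\xi}\quad\text{uniformly},\qquad \|\theta^*_{\ell\xi}\|_F\le R_\ell .
\]

Consider the Lyapunov function
\[
V_k=\sum_{\ell,\xi}(16R_\ell)^{p-2}\|\theta^k_{\ell\xi}-\theta^*_{\ell\xi}\|_F^2 .
\]
The node count and $p>n$ give $V_2\le\mu\Lambda$. If $\varepsilon_k=0$, then $V_k=V_{k-1}$. Otherwise let $\hat\sigma=\sigma_k/\|\sigma_k\|$. The point $\eta_k$ lies at distance $\varepsilon_k$ from the ball $\mathcal B_k$ in the direction $\hat\sigma$, while $\eta_k^*$ lies at distance $r_k$ from it. Thus
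\[
\hat\sigma^TL_k(w^*-w_{k-1})=\hat\sigma^T(\eta_k-\eta_k^*)\ge\varepsilon_k-r_k .
\]
By \eqref{step}, replacing $w_{k-1}$ by $w_k$ changes the left side by at most $\varepsilon_k/3$. The inactive levels have $R_\ell<\varepsilon_k/16$, so they contribute at most $4\sum_{\ell\text{ inactive}}R_\ell\le\varepsilon_k/3$. Therefore
\begin{equation}\label{align}
\sum_{\ell\text{ active}}\sum_\xi\hat\sigma^T(\theta^*_{\ell\xi}-\theta^k_{\ell\xi})L_k\phi_{\ell\xi}\ge\frac{\varepsilon_k}3-r_k .
\end{equation}
If $\theta^+=\Pi_\ell[\theta+T]$ and $\|\theta^*\|_F\le R_\ell$, then $\langle\theta^+-\theta-T,\theta^+-\theta^*\rangle_F\le0$. This implies
\[
\|\theta^+-\theta^*\|_F^2-\|\theta-\theta^*\|_F^2\le2\langle T,\theta^+-\theta^*\rangle_F .
\]
Applying this to \eqref{law} and using \eqref{align} gives
$V_k-V_{k-1}\le-2\mu\varepsilon_k^{p-1}(\varepsilon_k/3-r_k)$.
Summation proves \eqref{budget}.
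\end{proof}

The quantity $X_k$ involves the error between samples, which is not measured. Here the artificial delay is used. By \eqref{input}, the command computed at $s_{k+1}$ acts no earlier than $s_k+6$. Thus $x$ on $[0,s_k+6]$ is $\mathcal F_k$-measurable: the next three samples probe a piece of trajectory that they cannot influence.

\begin{lemma}\label{lem:random}
Let $\bar f>0$ be a constant, and let $f:[0,\infty)\to[0,\bar f]$ be a continuous random function whose restriction to $[0,s_k+6]$ is $\mathcal F_k$-measurable for each $k\ge0$. There is a random variable $Z\ge0$ with
\begin{equation}\label{tail}
\mathbb P(Z>a)\le3\exp(-a),\qquad a\ge0,
\end{equation}
such that, almost surely, for all $K\ge3$,
\[
\int_0^{s_K}f\,ds\le16\sum_{k=3}^Kf(s_k)+(4+48Z)\bar f .
\]
\end{lemma}

\begin{proof}
The variable $s_{k+3}-s_k\in[3,6]$ is independent of $\mathcal F_k$. As a sum of three independent uniform variables on $[1,2]$, it has density at least $1/8$ on $[3.5,5.5]$. Hence
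\[
m_k:=\mathbb E[f(s_{k+3})\mid\mathcal F_k]\ge\frac18\int_{s_k+3.5}^{s_k+5.5}f\,ds .
\]
For $0\le k\le K-3$, these intervals cover $[3.5,s_K-0.5]$. Therefore
$\int_0^{s_K}f\,ds\le4\bar f+8\sum_{k=0}^{K-3}m_k$.

Put $\chi_k=(m_k/2-f(s_{k+3}))/\bar f$. Since $\exp(-a)\le1-a/2$ on $[0,1]$, one has $\mathbb E[\exp\chi_k\mid\mathcal F_k]\le1$. Along each residue class of $k$ modulo $3$, the exponentials of the partial sums of $\chi_k$ thus form a nonnegative supermartingale starting at one. By Ville's maximal inequality, the supremum of these partial sums exceeds $a$ with probability at most $\exp(-a)$.

Let $Z$ be the largest of the three suprema, with empty sums included. Then \eqref{tail} holds, and
$\sum_{k=0}^{K-3}m_k\le2\sum_{k=3}^Kf(s_k)+6Z\bar f$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:ref} and \ref{as:plant} and condition \eqref{kappa} hold, and let $p>\max\{n,2\}$. For every initial-state bound $\bar q_0$, there are $R_0,h_0,C,c>0$ such that, whenever $R\ge R_0$ and \eqref{small} holds, the system \eqref{sys} under STARC satisfies \eqref{apriori} and the following statements.
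\begin{enumerate}
\item[(i)] Let the threshold be a constant $\delta\ge0$. There is a random variable $Z\ge0$ satisfying \eqref{tail} such that, almost surely, for all $K\ge3$,
\begin{equation}\label{main}
\int_0^{t_K}\big(\|e\|-Ch^2\delta\big)_+^p\,dt
\le Ch^{2p+1}\Big[(1+Z)R^p+\sum_{k=3}^K(\omega_k-\delta)_+^p\Big].
\end{equation}
Almost surely on the event that the series converges, $\limsup_{t\to\infty}\|e(t)\|\le Ch^2\delta$. In particular, if $\delta=0$, the samples are exact and $d$ is constant, then almost surely $e\in\mathcal L_p$ and
\[
q(t)-q_d(t)\to0,\qquad \dot q(t)-\dot q_d(t)\to0\qquad(t\to\infty).
\]
\item[(ii)] Let the threshold be adapted by \eqref{thr}, and let $\omega_k\le\bar\omega$ for all $k$, where $\bar\omega\ge0$ is deterministic and unknown to the controller. With probability at least $1-3\exp(-c/h)$,
\begin{equation}\label{adaptive}
\sup_k\delta_k\le2\bar\omega,\qquad \limsup_{t\to\infty}\|e(t)\|\le Ch^2\bar\omega .
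\end{equation}
With probability one, $\limsup_{t\to\infty}\|e(t)\|\le Ch^2(\bar\omega+hR)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:tdc} gives \eqref{apriori}. The first two parts below derive estimates common to both thresholds. In them, $b\ge0$ is a deterministic number and $K\ge3$ is any index with $\delta_{K-1}\le b$. Put
\[
S_K=\sum_{k=3}^K\varepsilon_k^p,\qquad \Omega_K=\sum_{k=3}^K(\omega_k-b)_+^p .
\]

\textbf{(1) Bound on the tracking error.}
Let $10\le k\le K$. At each point of $W_k$, the applied feedforward $w$ equals some $w_i$ with $k-8\le i\le k-3$. Also, $L_ku=\eta_k-L_k(w-w_{k-1})$ and $D_k\le\varepsilon_k+12b$. By \eqref{step},
\[
\dist(L_ku,\mathcal B_k)\le12b+\sum_{i=k-7}^k\varepsilon_i .
\]
By the definition of $\mathcal B_k$, inequality \eqref{sector} holds with $\gamma_k$ equal to twice the right side. Lemma~\ref{lem:iss}, \eqref{apriori} and $\|x(s_k)\|\le\|x_k\|+\omega_k$ now give a constant $C_2$ such that
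\[
\|x(s_k)\|\le C_2b+CR\lambda^k+C\sum_{i=3}^k\lambda^{k-i}\varepsilon_i+(\omega_k-b)_+,\qquad 3\le k\le K .
\]
Let $f=(\|x\|-C_2b)_+$, so that $f\le CR$. Convolution with $(\lambda^k)$ is bounded on $\ell^p$, hence
$\sum_{k=0}^Kf(s_k)^p\le C(R^p+S_K+\Omega_K)$.
Lemma~\ref{lem:random}, applied to $f^p$, provides a variable $Z$, not depending on $K$, for which
\begin{equation}\label{excess}
\sum_{k=0}^Kf(s_k)^p+\int_0^{s_K}f^p\,ds\le C\big[(1+Z)R^p+S_K+\Omega_K\big].
\end{equation}

\textbf{(2) Bound on the learning error.}
Put $Y_k=\int_{W_k}f\,ds+\sum_{i=k-3}^kf(s_i)$. The windows $W_k$ have length at most six, and each point lies in at most four of them. Thus $X_k\le10C_2b+Y_k$, and by H\"older's inequality $\sum_{k=3}^KY_k^p$ is at most a constant times the left side of \eqref{excess}.

Insert Lemma~\ref{lem:tde} into \eqref{budget} and use $\varepsilon_k^{p-1}Y_k\le\varepsilon_k^p+Y_k^p$. This gives
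\[
\frac{S_K}3\le\frac\Lambda2+\sum_{k=3}^K\varepsilon_k^{p-1}(\omega_k+10C_1C_2hb)
+C_3h\big[(1+Z)R^p+S_K+\Omega_K\big].
\]
The constants do not depend on $b$. Reduce $h_0$ so that $10C_1C_2h_0\le1/2$ and $C_3h_0\le1/12$. Then
\begin{equation}\label{key}
\frac{S_K}4\le\frac\Lambda2+\sum_{k=3}^K\varepsilon_k^{p-1}\Big(\omega_k+\frac b2\Big)+C_3h(1+Z)R^p+\Omega_K .
\end{equation}

\textbf{(3) Constant threshold.}
Take $b=\delta$. By \eqref{eps}, $\delta\varepsilon_k^{p-1}\le\varepsilon_k^p/12$. Young's inequality gives
\[
\varepsilon_k^{p-1}\Big(\omega_k+\frac\delta2\Big)
\le\frac{\varepsilon_k^p}8+\varepsilon_k^{p-1}(\omega_k-\delta)_+
\le\frac{3\varepsilon_k^p}{16}+C(\omega_k-\delta)_+^p .
\]
Hence \eqref{key} yields $S_K\le C[(1+Z)R^p+\Omega_K]$. Substituting this into \eqref{excess} and returning to the time $t$ proves \eqref{main}.

If $\Omega_K$ is bounded, then $f^p$ is integrable. Since $f$ is Lipschitz by \eqref{apriori}, it tends to zero, which is the ultimate bound. For exact samples and constant $d$, all $\omega_k$ vanish, so $\delta=0$ gives $e\in\mathcal L_p$ and $e\to0$. Finally, for every $a>0$,
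\[
\|\dot e(t)\|\le\frac{\|e(t)\|+\|e(t+a)\|}a+CRa ,
\]
so $\dot e\to0$ as well.

\textbf{(4) Adaptive threshold.}
First consider any deterministic $b\ge\bar\omega$, and suppose that $\delta_\infty:=\sup_k\delta_k\le b$. By \eqref{thr},
\[
\sum_{k=3}^K\varepsilon_k^{p-1}\Big(\frac{\varepsilon_k}6-\delta_\infty\Big)\le\Lambda\qquad\text{for all }K .
\]
For all large $k$, either $\varepsilon_k=0$ or $\varepsilon_k>12\delta_{k-1}\ge8\delta_\infty$. The summand is then at least $\varepsilon_k^p/24$, so $S_K$ is bounded. Since $\Omega_K=0$, inequality \eqref{excess} shows as before that $f\to0$. Thus, almost surely,
\begin{equation}\label{imp}
\delta_\infty\le b\quad\Longrightarrow\quad\limsup_{t\to\infty}\|e(t)\|\le C_2h^2b .
\end{equation}

By Lemma~\ref{lem:tde} and \eqref{apriori}, $r_k\le\bar\omega+ChR$. Then \eqref{budget} and \eqref{thr} give $\delta_\infty\le\bar\omega+ChR$ on every path. Together with \eqref{imp}, this proves the last claim of (ii).

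Now take $b=2\bar\omega$, and consider the event $C_3h(1+Z)\le1$ for the corresponding $Z$. By \eqref{tail}, its probability is at least $1-3\exp(-c/h)$ with $c=1/(2C_3)$. On this event, if $\delta_{K-1}\le b$, then \eqref{key} and $R^p\le\Lambda/2$ give
\[
\frac{S_K}6\le\frac{S_K}4\le\Lambda+b\sum_{k=3}^K\varepsilon_k^{p-1},
\]
and hence $\delta_K\le b$. Since $\delta_2=0$, induction gives $\delta_\infty\le2\bar\omega$. Implication \eqref{imp} completes the proof of \eqref{adaptive}.
\end{proof}

\subsection{Limits of Sampled Position Feedback}
Suppose that $\|\nu_k\|\le\bar\nu$ and that $d$ oscillates by at most $\omega$ on intervals of length $6h$. By \eqref{omega}, the ultimate bound in \eqref{adaptive} is then $C(\bar\nu+h^2\omega)$. The next theorem shows that this order is optimal, and explains why the samples are not periodic and the result is not global.

A \emph{sampled controller} is any causal measurable rule that chooses sampling instants at least $h$ apart and a locally integrable input. It may use the reference, its earlier samples and a random seed. In the theorem, $n=1$ and the plant starts at $t=0$.

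\begin{theorem}\label{th:limits}
Let $0<h\le1$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ with the following property. Consider $\ddot q=\tau+d$ and $q_d=0$. For every sampled controller and all $\bar\nu,\omega\ge0$, there are an initial state at rest with $|q(0)|\le\bar\nu$, noise with $|\nu_k|\le\bar\nu$, and a disturbance with $|d|\le\omega/2$, such that $\limsup_{t\to\infty}|q(t)|\ge c(\bar\nu+h^2\omega)$ with probability at least $1/2$.
\item[(ii)] Fix any infinite deterministic schedule with gaps at least $h$, for example a periodic one, and let $d=\nu_k=0$. There is a reference satisfying Assumption~\ref{as:ref}, with an absolute bound $\bar q_d$, for which every controller using this schedule fails to give $q-q_d\to0$, with positive probability, on some smooth plant started at rest at zero. This plant can be taken arbitrarily close to $\ddot q=\tau$, in $C^2$ on compact sets and with $\sup|M-1|$ arbitrarily small.
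\item[(iii)] For $\ddot q=\dot q^2+\tau$ with $q(0)=0$, exact samples and any sampled controller, the probability of finite escape tends to one as $\dot q(0)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a smooth function $\vartheta$ with compact support in $(0,1)$ and $0\le\vartheta\le\vartheta(1/2)=1$.

(i) With $d=0$, the choices $(q(0),\nu_k)=(\bar\nu,-\bar\nu)$ and $(-\bar\nu,\bar\nu)$ give the same samples for each seed. The two trajectories differ by $2\bar\nu$. Hence one of the choices gives $\limsup|q|\ge\bar\nu$ with probability at least $1/2$.

Next take zero noise and zero initial state. For independent fair signs $\iota_i$, set
\[
d=\ddot\pi,\qquad \pi(t)=c_0h^2\omega\sum_{i\ge0}\iota_i\,\vartheta(2t/h-i),\qquad c_0=\frac1{8\sup|\vartheta^{(2)}|}.
\]
Then $|d|\le\omega/2$, and $q-\pi$ is the double integral of $\tau$. Of any two consecutive open intervals $(ih/2,(i+1)h/2)$, at least one contains no sample. Given the seed, the signs before $\iota_i$ determine whether the $i$th interval contains a sample. If it does not, they also determine $q-\pi$ on it. At the midpoint of such an interval, $|q|\ge c_0h^2\omega$ therefore has conditional probability at least $1/2$.

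By the conditional Borel--Cantelli lemma, this happens infinitely often almost surely. By Fubini's theorem, the same is true for some fixed sequence of signs and almost every seed. The larger of the two lower bounds proves (i).

(ii) Take $q_d(t)=h^2\sum_k\vartheta((t-t_k)/h)$. It vanishes at every $t_k$ and reaches $h^2$ infinitely often. If the controller fails with positive probability on $\ddot q=\tau$, there is nothing to prove. Otherwise $q(t_k)\to0$ almost surely for that plant, so the samples miss some open subinterval of $(h^2/2,h^2)$ with rational endpoints. There are countably many such intervals. One of them, say $\mathcal I$, is therefore missed with positive probability.

Let $\Psi$ be the identity plus a small nonzero smooth function supported in $\mathcal I$, so that $\Psi$ is a diffeomorphism. Consider the plant
\[
\Psi^{(1)}(\tilde q)\,\ddot{\tilde q}+\Psi^{(2)}(\tilde q)\,\dot{\tilde q}^{\,2}=\tau ,
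\]
which is as close to $\ddot q=\tau$ as desired. The signal $\Psi(\tilde q)$ obeys the double integrator, and $\Psi$ fixes every point outside $\mathcal I$. On the event above, induction over the samples shows that the two loops receive the same data and apply the same input. Thus $\tilde q=\Psi^{-1}(q)$.

Choose $a\in\mathcal I$ with $\Psi^{-1}(a)\ne a$. Since $q-q_d\to0$, the trajectory $q$ passes through $a$ at arbitrarily late times. Along these times, $\tilde q-q_d\to\Psi^{-1}(a)-a\ne0$.

(iii) Let $T$ be the smaller of $1$ and the first positive sampling instant. Neither $T$ nor $U=\int_0^T|\tau|\,dt$ depends on $\dot q(0)$. On $[0,T]$, the function $v=\dot q-\int_0^t\tau-U$ satisfies $v\le\dot q$, so $\dot v=\dot q^2\ge v^2$ while $v>0$. The solution escapes before $T$ if $\dot q(0)>U+1/T$. This bound is finite for each seed.
\end{proof}

\subsection{Selection of Parameters}
If $M$ is symmetric with $m_1I\le M(q)\le m_2I$ and $m_1>0$, then $\hat M=m_1I$ and $\rho=1-m_1/m_2$ satisfy \eqref{mass}. Any finite inertia ratio is thus admissible. The gain $\kappa$ follows from \eqref{kappa}, and $p=n+2$ is always allowed.

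The choice $R=h^{-1/2}$ meets all conditions of Theorem~\ref{th:main} for sufficiently small $h$, any bounded disturbance, and noise up to $h^{3/2}$. Bounds on $N$ and $d$ then affect only how small $h$ must be. If such bounds are available, a fixed large $R$ keeps the torque bounded uniformly in $h$.

For exact samples and a constant disturbance, $\delta=0$ is the appropriate choice. By \eqref{main}, the total time during which $\|e\|>a$ is then at most $C(1+Z)h(h^2R/a)^p$. If a bound $\bar\omega$ is known, the choice $\delta=\bar\omega$ gives the ultimate bound in \eqref{adaptive} almost surely. A constant $\delta>0$ activates only the levels with $16R_\ell>12\delta$, so $O((R/\delta)^n)$ coefficients suffice for all time. If no bound is known, \eqref{thr} should be used.

The constants have not been optimized, and \eqref{kappa} is conservative. The table can be large when $n$ is large, and it may grow without bound when the threshold is zero. The input \eqref{input} also requires the feedforward to be evaluated between samples, so it is not a zero-order hold.

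\section{Conclusion}\label{sec:conclusion}
For EL systems with $C^2$ dynamics and a known inertia margin, a small fixed sampling gap need not leave a residual error due to the unknown model. On any prescribed bounded set of initial states, randomly timed position samples and an artificial delay give almost sure asymptotic tracking when the samples are exact and the disturbance is constant. Under a bounded disturbance and small noise, an adaptive threshold attains the optimal order of ultimate error with high probability. Periodic sampling cannot give the asymptotic guarantee, and no sampled controller can give it globally on this class. The smallest achievable exponent $p$ is not determined here.

\begin{thebibliography}{99}

\bibitem{Hsia} T.~Hsia and L.~Gao, ``Robot manipulator control using decentralized linear time-invariant time-delayed joint controllers,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 1990, pp. 2070--2075.

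\bibitem{Youcef} K.~Youcef-Toumi and O.~Ito, ``A time delay controller for systems with unknown dynamics,'' \emph{ASME J. Dyn. Syst. Meas. Control}, vol.~112, no.~1, pp. 133--142, 1990.

\bibitem{Roy} S.~Roy, I.~N. Kar, J.~Lee, N.~Tsagarakis, and D.~G. Caldwell, ``Artificial delay based ARC of a class of uncertain EL systems with only position feedback,'' arXiv preprint, Nov. 2017.

\bibitem{RoyBaldi} S.~Roy, J.~Lee, and S.~Baldi, ``A new adaptive-robust design for time delay control under state-dependent stability condition,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~29, no.~1, 2021.

\bibitem{Gupta} S.~Gupta, R.~D. Yadav, S.~Mishra, A.~Sharma, S.~Ganguly, W.~Pan, S.~Roy, and S.~Baldi, ``Adaptive artificial time-delay control with barrier Lyapunov constraints for Euler-Lagrange robots,'' arXiv:2605.31405, 2026.

\bibitem{Paul} C.~K. Paul and P.~Jagtap, ``Velocity-free funnel control of Euler-Lagrange systems: An artificial-delay approach,'' arXiv:2611.16707, 2026.

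\bibitem{Gkesoulis} A.~K. Gkesoulis, H.~E. Psillakis, G.~C. Karras, C.~P. Bechlioulis, and K.~P. Valavanis, ``On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems,'' arXiv:2611.35947, 2026.

\bibitem{Lanza} L.~Lanza, ``On derivative-free sample-and-hold control with prescribed performance,'' \emph{IFAC-PapersOnLine}, vol.~58, no.~17, pp. 121--126, 2024.

\bibitem{Xian} B.~Xian, M.~S. de~Queiroz, D.~M. Dawson, and M.~L. McIntyre, ``A discontinuous output feedback controller and velocity observer for nonlinear mechanical systems,'' \emph{Automatica}, vol.~40, no.~4, 2004.

\bibitem{Patil} O.~S. Patil, ``Output feedback RISE controllers with exponential tracking,'' arXiv:2612.14362, 2026.

\bibitem{Boffi} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Nonparametric adaptive control and prediction: Theory and randomized algorithms,'' arXiv:2106.03589, 2021.

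\bibitem{XieGuo} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~12, 2000.

\bibitem{Chang} P.~H. Chang and J.~H. Jung, ``A systematic method for gain selection of robust PID control for nonlinear plants of second-order controller canonical form,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~17, no.~2, 2009.

\bibitem{Sadegh} N.~Sadegh and R.~Horowitz, ``Stability and robustness analysis of a class of adaptive controllers for robotic manipulators,'' \emph{Int. J. Robot. Res.}, vol.~9, no.~3, 1990.

\bibitem{Shapiro} H.~S. Shapiro and R.~A. Silverman, ``Alias-free sampling of random noise,'' \emph{J. Soc. Ind. Appl. Math.}, vol.~8, no.~2, 1960.

\bibitem{Peterson} B.~B. Peterson and K.~S. Narendra, ``Bounded error adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~6, 1982.

\bibitem{Bondarko} V.~A. Bondarko and V.~A. Yakubovich, ``The method of recursive aim inequalities in adaptive control theory,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~6, no.~3, 1992.

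\bibitem{Feng} G.~Feng, ``A robust approach to adaptive control algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~8, 1994.

\bibitem{Cannon} M.~Cannon and J.-J.~E. Slotine, ``Space-frequency localized basis function networks for nonlinear system estimation and control,'' \emph{Neurocomputing}, vol.~9, no.~3, 1995.

\bibitem{Gaillard} P.~Gaillard and S.~Gerchinovitz, ``A chaining algorithm for online nonparametric regression,'' in \emph{Proc. Conf. Learning Theory}, 2015.

\bibitem{Geneson} J.~Geneson and E.~Zhou, ``Online learning of smooth functions,'' arXiv:2301.01434, 2023.

\bibitem{Doron} I.~Doron-Arad, I.~Mehalel, and E.~Mossel, ``Online realizable regression and applications for ReLU networks,'' arXiv:2602.19172, 2026.

\end{thebibliography}
\end{document}
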